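# Capacity Jumps of Quantum Action-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the capacity of a quantum action-dependent channel is a continuous function of the action map. It is continuous if the actions are unentangled across channel uses. In general it is not, with either causal or non-causal channel side information (CSI). For every $\varepsilon>0$, we construct a finite-dimensional memoryless channel with a binary output in which the environment measures the action. Its capacity is at most $\pi/4+\varepsilon$, yet it becomes exactly $1$ when the measurement is made unsharp by any positive amount. The strong converse fails for this channel too. We then find the largest possible jump in three settings. With non-causal CSI, at a degradable action map whose environment channel is injective, the capacity jumps by a factor of at most $2$. If that map is a measurement, the factor is at most $4/\pi$. With causal CSI, a measurement action map and an entanglement-breaking communication channel, the factor is at most $4/\pi$, up to one additive bit. None of the three factors can be improved.

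## I. Introduction

Channels whose parameters are known to the transmitter have been studied since the work of Shannon [2] and of Gel'fand and Pinsker [3]. Weissman [4] allowed the transmitter to influence these parameters by a preliminary action. Korenberg and Pereg [1] recently formulated a quantum version. Alice prepares an action $G$, and an isometry $T$ splits it into an environment $S$ and side information $S_0$. She then uses $S_0$ to prepare her input to a channel $\mathcal N_{SA\to B}$. Their non-causal capacity formula is regularized over blocks of channel uses.

A physical action map is never known exactly, so it is natural to ask how much the capacity can change when $T$ changes slightly. An ordinary finite-dimensional quantum channel has a continuous capacity [7] and obeys the strong converse [8], despite regularization. The continuity proof perturbs one channel use at a time, leaving all other outputs unchanged. Here, a perturbation of one use of $T$ enters Alice's encoder and may spread to every output.

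In this paper, we show that both properties fail for quantum action-dependent channels, and we determine the size of the failure for natural classes of action maps. The cause is entanglement between Alice's two encoding stages. The model provides no such entanglement, but entangled actions can send it through $T$ itself. At certain action maps, Alice can sustain this entanglement but cannot create it. An arbitrarily small perturbation lets her create it, and the capacity jumps. To bound the jump, we replace the entanglement by a Gaussian random action. The sharp constants $1/2$ and $\pi/4$ come from this replacement.

Sections II and III fix the notation and the coding model, and Section IV reviews earlier work. Section V states the results, and Section VI constructs the channels that jump. Section VII gives a one-shot construction, which Sections VIII and IX apply to non-causal and causal CSI. Section X concludes. The appendices contain continuity lemmas and calculations for the examples.

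## II. Notation and Basic Definitions

All systems are finite-dimensional, $|G|\ge2$, and logarithms are to base $2$. The maximally mixed state on $G$ is $\mu$, and the binary entropy is $h$. For a vector $\Psi$, not necessarily normalized, $\Psi_S$ is the marginal of $|\Psi\rangle\langle\Psi|$ on $S$. Spectral projectors are written as $\{W>0\}$, and $\|\cdot\|_p$ is the Schatten norm.

We use Uhlmann's theorem in the following form: whoever holds the purifying system of $\sigma_S$ can prepare any extension $\omega_{SA}$ of $\sigma_S$. We also use the bound of [9]. If two states on $BC$ are within trace distance $\delta\le1$, then their values of $H(B|C)$ differ by at most $f(\delta)/2$, where

$$f(\delta)=4\delta\log|B|+2(1+\delta)\,h\!\left(\tfrac{\delta}{1+\delta}\right).$$

## III. Action-Dependent Coding

An action map is an isometry $T_{G\to SS_0}$. Its *environment channel* and *CSI channel* are

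$$\mathcal S(\rho)=\operatorname{Tr}_{S_0}[T\rho T^\dagger],\qquad \mathcal T(\rho)=\operatorname{Tr}_{S}[T\rho T^\dagger].$$

**Definition 1** (Codes [1]). For each message, a *strategy* of length $n$ specifies a pure action state on $G^n$ and an encoder $S_0^n\to A^n$. The action passes through $T^{\otimes n}$, and $S^nA^n$ passes through $\mathcal N^{\otimes n}$. Bob decodes by measuring $B^n$. With causal CSI, the encoder is a sequence of channels $K_{i-1}S_{0,i}\to A_iK_i$, where $K_i$ is Alice's memory and $K_0$ is trivial.

The capacities under vanishing average error are $C_{\text{n-c}}(T)$ and $C_{\rm caus}(T)$. We suppress $\mathcal N$ in the notation. Random strategies, including mixed actions whose purification is discarded, give no advantage, because the error probability is linear in the strategy.

We compare these codes with two variants.

**Definition 2.** In a *product-action* strategy, the action is a product state across the channel uses. In a *linked* strategy, the action is a pure state on $KG^n$, and the encoder receives the link system $K$ at the start. The corresponding capacities carry the superscripts "prod" and "link".

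Each class of strategies is closed under concatenation. The Holevo–Schumacher–Westmoreland theorem and Fano's inequality [10] therefore give, for each class,

$$C=\sup_n\frac1n\,\sup I(U;B^n),\tag{1}$$

where $U$ indexes a finite ensemble of strategies of length $n$ in that class.

Two dilations of $\mathcal S$ differ by an operation on $S_0$ that Alice can perform on arrival. Hence the capacities depend on $T$ only through $\mathcal S$. We write $T'\to T$ when $\|\mathcal S'-\mathcal S\|_\diamond\to0$, with $G$ and $S$ fixed. The square root of the Choi matrix provides a dilation that is continuous in $\mathcal S$. Thus, by (1), **all these capacities are lower semicontinuous in $T$.**

**Definition 3.** The map $T$ is *degradable* if $\mathcal S=\mathcal D\circ\mathcal T$ for some channel $\mathcal D$. It is a *measurement action map* if $\mathcal S(\rho)=\sum_s\operatorname{Tr}[E_s\rho]\,|s\rangle\langle s|$ for a POVM $\{E_s\}$. In that case we take

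$$T=\sum_s|s\rangle_S\otimes\big(|s\rangle\otimes\sqrt{E_s}\big)_{S_0}.$$

Degradability means that Alice can simulate the environment from her CSI. It is a quantum counterpart of Weissman's assumption that she knows the state. Measurement action maps are degradable. For them, $\mathcal S$ is injective exactly when the POVM is informationally complete.

Finally, set $I_c(T)=H(\mathcal T(\mu))-H(\mathcal S(\mu))$. For $0<\eta\le1$, let $T_\eta$ be a dilation of

$$\mathcal S_\eta(\rho)=(1-\eta)\,\mathcal S(\rho)+\eta\,\mathcal S(\mu).$$

For a measurement action map, this makes the POVM unsharp.

## IV. Related Work

### A. Without Action Dependence

Leung and Smith [7] proved continuity of the classical capacity for channels with finite-dimensional output, and showed that it fails for infinite-dimensional output. Cheng and Tomamichel [8] proved the strong converse for every finite-dimensional memoryless channel. Channels with a fixed entangled environment were studied in [5], [6]. Discontinuities are known in other settings, such as arbitrarily varying channels [12] and multiple-access channels with negligible cooperation under maximal error [13]. Our setting has one message, no adversary, and average error.

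### B. With Action Dependence

Weissman's classical capacity formulas [4] are single-letter and continuous. In the quantum model, [1] shows that quantum Shannon strategies achieve the causal rate

$$\mathsf R_{\rm caus}(T)=\sup I(U;B),$$

where the supremum is over ensembles of strategies of length one. We write $\mathsf R^{\rm link}(T)$ for the same supremum over linked strategies. Without CSI, the model is related to environment-assisted communication [11]. We know of no earlier study of continuity for quantum action-dependent channels.

*Remark 1.* We do not use the multi-letter expression for $C_{\rm caus}$ in [1, Theorem 3]. Its block encoders are not required to be causal, so by (1) that expression equals $C_{\text{n-c}}$.

### C. Methods

Gaussian random states were used for quantum coding in [14]. The constant $1/\sqrt2$ below is that of the noncommutative Khintchine inequality of Haagerup and Musat [15], and $\pi/4$ is the constant of the complex little Grothendieck inequality [16]. Our causal example uses anticommuting matrices as in Tsirelson's construction [17], and its actions are valence-bond states [18], [19]. The erasure example rests on the familiar no-cloning limit on fidelity; see [20], [21].

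## V. Main Results

We first show that a jump requires entangled actions.

**Theorem 1** (Product actions). Let $\frac12\|\mathcal S-\mathcal S'\|_\diamond\le\epsilon\le\frac12$. For every $\mathcal N$, with either causal or non-causal CSI,

$$|C^{\rm prod}(T)-C^{\rm prod}(T')|\le f(\sqrt{2\epsilon}).$$

This covers classical actions, and the same proof covers channels without action dependence. The proof is in Appendix A.

**Theorem 2** (Non-causal CSI). Let $T$ be degradable and let $\mathcal N$ be arbitrary.

1. If $I_c(T)>0$, then $C_{\text{n-c}}(T)=C^{\rm link}_{\text{n-c}}(T)$.
2. In all cases, $C^{\rm link}_{\text{n-c}}(T)\le2\,C_{\text{n-c}}(T)$. For a measurement action map, $C^{\rm link}_{\text{n-c}}(T)\le\frac4\pi\,C_{\text{n-c}}(T)$.
3. We have $\lim_{\eta\downarrow0}C_{\text{n-c}}(T_\eta)=C^{\rm link}_{\text{n-c}}(T)$. If $\mathcal S$ is injective, then no other perturbation gives more:
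$$\limsup_{T'\to T}C_{\text{n-c}}(T')=C^{\rm link}_{\text{n-c}}(T).$$

The maps $T'$ need not be degradable. Thus, at a degradable map with injective $\mathcal S$, the jump is exactly the value of the link. It can occur only when $I_c(T)=0$. For a measurement action map, that condition says that every nonzero $E_s$ has rank one.

**Theorem 3** (Causal CSI). Let $\mathcal N$ be entanglement breaking. Then $C^{\rm link}_{\rm caus}(T)=\mathsf R^{\rm link}(T)$ for every $T$, and this function is continuous. If $T$ is a measurement action map, then

$$\limsup_{T'\to T}C_{\rm caus}(T')\le\mathsf R^{\rm link}(T)\le\frac4\pi\,\mathsf R_{\rm caus}(T)+1\le\frac4\pi\,C_{\rm caus}(T)+1 .$$

For this class, the Shannon strategies of [1] therefore achieve a fraction $\pi/4$ of the causal capacity, less at most one bit.

**Theorem 4** (Jumps). Let $\varepsilon>0$.

1. For every integer $\ell\ge1$, there are a measurement action map $T$ and a channel $\mathcal N$ with an $\ell$-bit classical output such that
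$$C_{\rm caus}(T)\le C_{\text{n-c}}(T)\le\left(\tfrac\pi4+\varepsilon\right)\ell,\qquad C_{\rm caus}(T_\eta)=C_{\text{n-c}}(T_\eta)=\ell\quad(0<\eta\le1).$$
At $T$ itself, there are codes of rate $\ell$ and every length whose success probability is at least $\pi/4$ with non-causal CSI. With causal CSI, it is at least a positive constant independent of the length.
2. For every informationally complete rank-one measurement action map $T$, there is a binary-output $\mathcal N$ with $C_{\text{n-c}}(T)<1$ and $C_{\text{n-c}}(T_\eta)=1$ for all $0<\eta\le1$. For some such $T$, $C_{\text{n-c}}(T)\le\pi/4+\varepsilon$.
3. There are a degradable $T$ with injective $\mathcal S$ and a classical-output $\mathcal N$ such that $\lim_{\eta\downarrow0}C_{\text{n-c}}(T_\eta)>(2-\varepsilon)\,C_{\text{n-c}}(T)$.

Hence both capacities are discontinuous, both violate the strong converse, and the factors in Theorems 2 and 3 are optimal.

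*Remark 2.* Neither capacity can be a maximum of a jointly continuous function over a fixed compact set, even for binary outputs. Moreover, apply Theorem 1 to $T_\eta^{\otimes k}$ in part 1 of Theorem 4. For each fixed $k$, actions entangled only within blocks of length $k$ achieve at most $(\pi/4+\varepsilon)\ell+o(1)$ as $\eta\downarrow0$. Unbounded entangled blocks are thus needed within a family of fixed dimensions.

## VI. Gated Channels

This section proves Theorem 4, using Theorem 2 and Proposition 5 below.

Let $A=A'X$, where $X$ holds $\ell$ bits, and fix a unit vector $\varphi$ on $SA'$. The *gated channel* tests $SA'$ with the projector $|\varphi\rangle\langle\varphi|$. If the test passes, it outputs the value of $X$ in the computational basis. Otherwise it outputs $\ell$ fresh uniform bits.

Suppose that every strategy without a link passes each test with probability at most $\kappa$. Conditioning on the pattern of passes gives $H(B^n|U)\ge n\ell(1-\kappa)$. By (1),

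$$C_{\text{n-c}}(T)\le\kappa\ell.\tag{2}$$

### A. Rank-One Measurements

Let $E_s=|v_s\rangle\langle v_s|$ and $p(s)=\operatorname{Tr}[E_s\mu]$. Take $\varphi=\sum_s\sqrt{p(s)}\,|s\rangle|s\rangle$, and define

$$\kappa=\max_{\|\psi\|=1}\Big(\sum_s\sqrt{p(s)}\,|\langle v_s|\psi\rangle|\Big)^2.\tag{3}$$

*Without a link.* Fix a pure action on $G^n$ and an index $i$. Measuring all $S_j$ with $j\ne i$ in the computational basis does not change the probability that test $i$ passes. Since the POVM has rank one, each outcome leaves $G_i$ in a pure state $\psi$. The conditional state of $S_i$ is then $\mathcal S(\psi)$, whatever the encoder does. By monotonicity of fidelity, the conditional pass probability is at most the squared fidelity of $\mathcal S(\psi)$ and $\varphi_S$, which is at most $\kappa$. Hence (2) holds.

*With a link.* Alice uses the action $\mu$ and keeps its purification. Since $\mathcal S(\mu)=\mathcal S_\eta(\mu)=\varphi_S$, she can prepare $\varphi$ under both $T$ and $T_\eta$. She then sends $\ell$ bits per use without error. Section VIII-B shows that $T_\eta$ is degradable with $I_c(T_\eta)>0$, so Theorem 2 gives $C_{\text{n-c}}(T_\eta)=\ell$. At $T$, part 1 of Proposition 5, applied to $T^{\otimes n}$, turns the linked code into an ordinary code with success probability at least $\pi/4$.

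If the POVM is informationally complete, no pure state has the same statistics as $\mu$, so $\kappa<1$. This proves the first claim of part 2.

*Example 1.* For the tetrahedral POVM on a qubit, $\kappa=(2+\sqrt3)/4$ (Appendix B). With a binary output, the non-causal capacity is below $0.934$ at $\eta=0$ and equals $1$ for every $\eta>0$.

### B. Real Measurements and Causal CSI

Let $\mathcal H_G=\mathbb C^k$ and $v_s=\sqrt{kp(s)}\,z_s$, where the $z_s$ are *real* unit vectors satisfying $\sum_sp(s)z_sz_s^{\mathsf T}=\mathbb 1/k$. Appendix B shows that $\kappa\le\pi/4+\varepsilon$ for a suitable choice. It also shows that the same bound can be met by an informationally complete rank-one POVM, which completes part 2.

Choose anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_k$ on a $D$-dimensional system $L$. For a real unit vector $z$, the matrix $\gamma(z)=\sum_jz_j\gamma_j$ is unitary. Define the isometry

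$$\Gamma_{L\to GL}=\frac1{\sqrt k}\sum_j|j\rangle\otimes\gamma_j .$$

Suppose that $L$ and the encoder's memory $K$ are in a maximally entangled state $\Phi$. Apply $\Gamma$ to $L$. Since $(\langle v_s|\otimes\mathbb 1)\Gamma=\sqrt{p(s)}\,\gamma(z_s)$, the resulting state satisfies

$$\operatorname{Tr}_G[E_s\rho_{GL}]=p(s)\,\mathbb 1_L/D\qquad\text{for all }s.$$

The same identity holds for the unsharp elements $(1-\eta)E_s+\eta p(s)\mathbb 1$. After $T$ or $T_\eta$, the state of $SL$ is therefore $\varphi_S\otimes\mathbb 1_L/D$, and the encoder holds its purification $S_0K$. By Uhlmann's theorem, she can turn the joint state into $\varphi_{SA'}\otimes\Phi_{LK}$. The test passes with certainty, and $\Phi$ is restored exactly.

This step can be repeated indefinitely. The applications of $\Gamma$ commute with all operations on earlier actions and with the encoder. They can therefore be performed in advance, with $L$ discarded at the end. This defines an action state and a causal encoder. It remains to create $\Phi$ once.

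For $\eta>0$, the CSI channel has positive coherent information $I_c(T_\eta)$. By the quantum capacity theorem [10], for every $\delta>0$ some number $n_0$ of uses creates $\Phi_{LK}$ within trace distance $\delta$. Alice then sends $(n-n_0)\ell$ uncoded bits with total error at most $\delta$. Thus $C_{\rm caus}(T_\eta)=\ell$.

For $\eta=0$, Alice starts instead from a product state with squared overlap $1/D$ with $\Phi$. The event that all $n$ tests pass is described by an operator $0\le\Theta\le\mathbb 1$ on the initial $LK$, and $\Theta\Phi=\Phi$. Hence $\Theta\ge|\Phi\rangle\langle\Phi|$, and the success probability is at least $1/D$. This proves part 1.

*Example 2.* Let $k=3$, let the $\gamma_j$ be the Pauli matrices, and use with equal weights the six axes $(1,\pm1,0)/\sqrt2$ and their cyclic shifts. Then $\kappa<1$, since $\kappa=1$ would force $\operatorname{Re}|\psi\rangle\langle\psi|$, of rank at most two, to equal $\mathbb 1/3$. The action state is the AKLT chain [18]. A single ebit between the two encoding stages, for the entire transmission, strictly increases the capacity.

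### C. Erasure

Let $\mathcal H_G=\mathbb C^d$ and $T|\psi\rangle=(|\psi\rangle|e\rangle+|e\rangle|\psi\rangle)/\sqrt2$, where $|e\rangle$ is an erasure flag. This map is degradable, and $\mathcal S$ is injective. Let $\varphi$ be maximally entangled between the unerased subspace of $S$ and a $d$-dimensional system $A'$.

With a link, Alice entangles $G$ maximally with $K$ and sends $A'=K$. The test passes with probability $1/2$, so $C^{\rm link}_{\text{n-c}}\ge\ell/2-1$ by Fano's inequality.

Without a link, test $i$ can pass only if $S_i$ is unerased, which has probability $1/2$. Given this event, $S_{0,i}$ is in the state $|e\rangle$, and the remaining state is symmetric under exchanging $S_{\ne i}$ with $S_{0,\ne i}$. Apply Alice's map for $A_i'$ to each of these two systems. This gives a state on $S_iA'A''$ with equal marginals on $S_iA'$ and $S_iA''$. The two projectors onto $\varphi$ have a product of norm $1/d$, so their sum has norm at most $1+1/d$. Therefore (2) holds with $\kappa=(d+1)/(4d)$.

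The ratio of $\ell/2-1$ to $\kappa\ell$ tends to $2$ as $d,\ell\to\infty$. Together with part 3 of Theorem 2, this completes the proof of Theorem 4. ∎

## VII. One-Shot Code Construction

Let $\Psi$ be the unit vector on $KSS_0$ produced by a linked action. Call a state on $KSS_0$ *link-free* if it is a mixture of states obtained by sending a pure action through $T$ and then applying a channel $S_0\to KS_0$. Finite mixtures suffice, by compactness and Carathéodory's theorem.

On the supports of the marginals, define

$$W=\log\Psi_S\otimes\mathbb 1-\mathbb 1\otimes\log\Psi_{S_0}.$$

Measured in the state $\Psi$, this is a random variable with mean $H(S_0)-H(S)$. Let $\nu$ be the number of distinct eigenvalues of $\Psi_{S_0}$.

**Proposition 5** (Removing the link). In each case below, there are a link-free state $\omega$ and a vector $\xi$ with $\omega\ge|\xi\rangle\langle\xi|$ and the stated property.

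1. If $T$ is a measurement action map, $\xi=\frac{\sqrt\pi}2\Psi$.
2. If $W\Psi=0$, then $\langle\Psi|\xi\rangle\ge1/\sqrt2$.
3. For any $T$ and any $w>0$,
$$\big\|\xi-\{W>0\}\Psi\big\|\le\big(3\nu\,2^{-w/2}\big)^{1/2}+2\Pr(0<W<2w)^{1/2}.$$

### A. Action Encoding

Let $g$ be a standard complex Gaussian vector in $\mathcal H_K$, and set $\psi=\langle g|\Psi\rangle$. This vector lies in the range of $T$, and $\mathbb E\|\psi\|^2=1$. Alice draws $g$ from the Gaussian law weighted by $\|\psi\|^2$, and prepares the action $T^\dagger\psi/\|\psi\|$. She then applies a channel that has a contraction $V=V(g)$ from $S_0$ to $KS_0$ among its Kraus operators. The resulting link-free state satisfies

$$\omega\ge\mathbb E\big[V|\psi\rangle\langle\psi|V^\dagger\big]\ge|\xi\rangle\langle\xi|,\qquad \xi=\mathbb E[V\psi],$$

where the expectations are under the unweighted Gaussian law.

For any vector $\Xi$ on $KSS_0$, put $\chi=\langle g|\Xi\rangle$. Wick's formula gives $\mathbb E\chi_S=\Xi_S$ and

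$$\mathbb E\operatorname{Tr}\chi_S^2=\mathbb E\operatorname{Tr}\chi_{S_0}^2=\operatorname{Tr}\Xi_S^2+\operatorname{Tr}\Xi_{S_0}^2.\tag{4}$$

In particular, $\mathbb E\|\chi_S-\Xi_S\|_2^2=\operatorname{Tr}\Xi_{S_0}^2$. It remains to choose $V$.

### B. Proof of Part 1

Write $\Psi=\sum_s|s\rangle_S\Psi^s$ and $\psi^s=\langle g|\Psi^s\rangle$, omitting the zero terms. Since $S_0$ contains a copy of $s$, both families of vectors are orthogonal.

By the Schmidt decomposition, $\|\psi^s\|^2/\|\Psi^s\|^2$ is a convex combination of variables $|g_j|^2$, with $g_j$ standard complex Gaussians. Concavity of the square root gives

$$\mathbb E\|\psi^s\|\ge\|\Psi^s\|\,\mathbb E|g_1|=\tfrac{\sqrt\pi}2\|\Psi^s\|.$$

Hence

$$V=\sum_s\frac{\sqrt\pi}{2\,\mathbb E\|\psi^s\|}\cdot\frac{|\Psi^s\rangle\langle\psi^s|}{\|\psi^s\|}$$

is a contraction, and $\mathbb E[V\psi]=\frac{\sqrt\pi}2\Psi$.

### C. Proof of Part 2

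Let $P_\lambda$ and $Q_\lambda$ be the eigenprojectors of $\Psi_S$ and $\Psi_{S_0}$ for an eigenvalue $\lambda>0$. The hypothesis says that $\Psi^\lambda:=P_\lambda\Psi=Q_\lambda\Psi$. The marginals of $\Psi^\lambda$ are therefore $\lambda P_\lambda$ and $\lambda Q_\lambda$. Put $p_\lambda=\|\Psi^\lambda\|^2$.

Viewed as a matrix, $\psi$ is block diagonal with blocks $\psi^\lambda=\langle g|\Psi^\lambda\rangle$. By Uhlmann's theorem, we can choose $V$ so that

$$\langle\Psi|V\psi\rangle=\big\|\Psi_S^{1/2}\psi\big\|_1=\sum_\lambda\sqrt\lambda\,\|\psi^\lambda\|_1.$$

We have $\mathbb E\|\psi^\lambda\|_2^2=p_\lambda$, and (4) gives $\mathbb E\|\psi^\lambda\|_4^4=2\lambda p_\lambda$. Hölder's inequality yields

$$\mathbb E\|\psi^\lambda\|_1\ge\frac{(\mathbb E\|\psi^\lambda\|_2^2)^{3/2}}{(\mathbb E\|\psi^\lambda\|_4^4)^{1/2}}=\frac{p_\lambda}{\sqrt{2\lambda}}.$$

Summing over $\lambda$ proves the claim.

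### D. Proof of Part 3

Let $x=-\log\Psi_S$ and $y=-\log\Psi_{S_0}$, so that $W=y-x$. For integers $b\ge0$, define

$$Q_b=\{bw\le y<(b+1)w\},$$

$$P_b^-=\{x\le(b-1)w\},\qquad P_b^0=\{(b-1)w<x<bw\},\qquad P_b^+=\{x\ge bw\}.$$

At most $\nu$ of the $Q_b$ are nonzero. For $t\in\{-,0,+\}$, put $\Psi^{b,t}=(P_b^t\otimes Q_b)\Psi$ and $\psi^{b,t}=\langle g|\Psi^{b,t}\rangle$. Let $\delta=\Pr(0<W<2w)$.

*The terms with $t=-$.* The rank of $P_b^-$ is at most $r_b=2^{(b-1)w}$, and $\Psi^{b,-}_{S_0}\le2^{-bw}\mathbb 1$. By (4),

$$\mathbb E\big\|\psi^{b,-}_S-\Psi^{b,-}_S\big\|_1\le\sqrt{r_b\,2^{-bw}}=2^{-w/2}.$$

Take polar decompositions of $\psi^{b,-}$ and $\Psi^{b,-}$, viewed as matrices with rows indexed by $S$. Composing their partial isometries gives a contraction $V_b$, of rank at most $r_b$, from $\operatorname{ran}Q_b$ to $\mathcal H_K\otimes\operatorname{ran}Q_b$. The Powers–Størmer inequality $\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1$ then gives

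$$\mathbb E\big\|V_b\psi^{b,-}-\Psi^{b,-}\big\|^2\le2^{-w/2}.$$

*The terms with $t=+$.* Both marginals of $\Psi^{b,+}$ are at most $2^{-bw}\mathbb 1$. The rank bound on $V_b$ and (4) give

$$\mathbb E\big\|V_b\psi^{b,+}\big\|^2\le\sqrt{r_b}\;\mathbb E\big\|\psi^{b,+}_{S_0}\big\|_2\le\sqrt2\cdot2^{-w/2}.$$

*The terms with $t=0$.* These lie in the range of $\{0<W<2w\}$, so $\sum_b\mathbb E\|V_b\psi^{b,0}\|^2\le\delta$.

Now set $V=\sum_bV_bQ_b$ and $\Pi=\sum_bP_b^-\otimes Q_b$. The operator $V$ is a contraction, and terms with different $(b,t)$ remain orthogonal. Hence

$$\|\xi-\Pi\Psi\|^2\le\mathbb E\|V\psi-\Pi\Psi\|^2\le3\nu\,2^{-w/2}+\delta.$$

Finally, $\{W\ge2w\}\le\Pi\le\{W>0\}$, so $\|\Pi\Psi-\{W>0\}\Psi\|\le\sqrt\delta$. ∎

## VIII. Proof of Theorem 2

### A. Parts 1 and 2

For any linked action, purity and degradability give

$$H(S_0^n)-H(S^n)=H(K|S^n)\ge H(K|S_0^n)=-H(K|S^n).$$

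Consequently,

$$H(S_0^n)-H(S^n)=H(K|S^n)\ge0.\tag{5}$$

Fix a linked code of length $n$, with $M$ messages and average error $\epsilon$. For message $m$, let $\Psi^m$ be the state after the action map. Let $0\le\Theta^m\le\mathbb 1$ be the operator on $KS^nS_0^n$ that describes correct decoding after encoder $m$ is applied. Put $\epsilon_m=1-\langle\Psi^m|\Theta^m|\Psi^m\rangle$.

We use $N$ blocks with independent uniform messages $M_1,\dots,M_N$. Alice prepares a link-free state and then runs the original encoders. Bob decodes each block separately. If each block is correct with probability at least $c$, then Fano's inequality gives

$$I(M_1\cdots M_N;B^{nN})\ge\sum_jI(M_j;\hat M_j)\ge N(c\log M-1).$$

By (1),

$$C_{\text{n-c}}(T)\ge\frac{c\log M-1}{n}.\tag{6}$$

For a measurement action map, part 1 of Proposition 5 with $N=1$ gives $c=\frac\pi4(1-\epsilon)$.

For a general degradable map, let $W_j$ be the value of $W$ in block $j$, with the message also random. The $W_j$ are i.i.d. and take finitely many values. Their mean is nonnegative by (5). There are two cases.

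*Case 1: $W_1=0$ almost surely.* Take $N=1$ and apply part 2 of Proposition 5 to each $\Psi^m$. Since $(\mathbb 1-\sqrt{\Theta^m})^2\le\mathbb 1-\Theta^m$ and $\|\xi\|\le1$,

$$\|\sqrt{\Theta^m}\,\xi\|\ge\langle\Psi^m|\xi\rangle-\sqrt{\epsilon_m}\ge\tfrac1{\sqrt2}-\sqrt{\epsilon_m}.$$

Averaging over $m$ gives $c=\frac12-\sqrt{2\epsilon}$.

*Case 2: $W_1$ is not identically zero.* Put $\Sigma=\sum_jW_j$ and $w=N^{1/4}$. The central limit theorem, or the law of large numbers when the mean is positive, gives $\Pr(|\Sigma|\le2w)\to0$. Also, $\Pr(\Sigma-W_j>0)$ tends to $1/2$ if the mean is zero, and to $1$ if it is positive.

Apply part 3 of Proposition 5 to $\Psi=\bigotimes_j\Psi^{M_j}$. Here $\nu$ grows only polynomially in $N$. So $\xi$ is within $o(1)$ of $\{\Sigma>0\}\Psi$, on average over the messages. Since $W_j$ is bounded, that vector is in turn within $o(1)$ of $\{\Sigma-W_j>0\}\Psi$.

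The last vector is the product of $\Psi^{M_j}$ with a vector on the other blocks that does not depend on $M_j$. Block $j$ is therefore correct with probability at least

$$c=(1-\epsilon)\Pr(\Sigma-W_j>0)-o(1).$$

Let $N\to\infty$ in Case 2. Then take linked codes approaching capacity in (6). This proves part 2.

If $I_c(T)>0$, append one channel use to every codeword, with its action maximally entangled with the link. The mean of $W_1$ becomes positive, so $c\to1-\epsilon$. This proves part 1.

### B. Part 3

The channel $\mathcal S_\eta$ is a post-processing of $\mathcal S$, so $T_\eta$ is degradable. By (5) and concavity of conditional entropy,

$$I_c(T_\eta)\ge(1-\eta)I_c(T)+\eta\log|G|>0.$$

Part 1 gives $C_{\text{n-c}}(T_\eta)=C^{\rm link}_{\text{n-c}}(T_\eta)$. With a link, Alice can simulate $T_\eta$ by depolarizing her action and keeping the purification. Thus $C^{\rm link}_{\text{n-c}}(T_\eta)\le C^{\rm link}_{\text{n-c}}(T)$. Lower semicontinuity now gives the limit as $\eta\downarrow0$.

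Suppose next that $\mathcal S$ is injective. Let $\sigma=\mathcal S(\mu)$, with support projector $P$, and define the channel

$$\mathcal P(\rho)=P\rho P+\operatorname{Tr}[(\mathbb 1-P)\rho]\,\sigma.$$

As $T'\to T$, the channel $\mathcal S''=\mathcal P\circ\mathcal S'$ tends to $\mathcal S$. It therefore eventually has a Hermiticity-preserving left inverse $\mathcal L$ of bounded norm. On operators supported in $P$, define

$$\Lambda_0=\mathrm{id}+(\mathcal S-\mathcal S'')\circ\mathcal L.$$

This map preserves trace and Hermiticity, tends to the identity, and satisfies $\Lambda_0\circ\mathcal S''=\mathcal S$.

Fix $0<\eta<1/2$. On the support of $\sigma$, the map $(1-\eta)\mathrm{id}+\eta\sigma\operatorname{Tr}$ has a positive definite Choi matrix. So, for $T'$ close enough to $T$,

$$\Lambda=\big((1-\eta)\Lambda_0+\eta\sigma\operatorname{Tr}\big)\circ\mathcal P$$

is a channel, and $\Lambda\circ\mathcal S'=\mathcal S_\eta$. All outputs of $\mathcal S'$ have weight $o(1)$ outside $P$. Hence, for $T'$ close enough, $\Lambda$ is $2\eta$-gentle for all of them, in the sense of Appendix A.

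Take any ensemble of strategies for $T'$, with channel inputs $\omega^u_{S^nA^n}$. The $S^n$-marginal of $\Lambda^{\otimes n}(\omega^u)$ is an output of $\mathcal S_\eta^{\otimes n}$, and hence of $\mathcal S^{\otimes n}$. By Uhlmann's theorem, a linked strategy for $T$ prepares $\Lambda^{\otimes n}(\omega^u)$. Lemma 6 and (1) give

$$C_{\text{n-c}}(T')\le C^{\rm link}_{\text{n-c}}(T)+f(2\eta).$$

Let $T'\to T$, and then let $\eta\downarrow0$. ∎

## IX. Proof of Theorem 3

The rate $\mathsf R^{\rm link}$ is achievable by (1). For the converse, we adapt Shor's argument [22]. Write $\mathcal N$ as a measurement with outcome $Z$, followed by a state preparation. For an ensemble of causal linked strategies, subadditivity and data processing give

$$I(U;B^n)\le\sum_i\big[H(B_i)-H(B_i|UZ^{i-1})\big]=\sum_iI(UZ^{i-1};B_i).$$

The first $i-1$ steps of a causal strategy do not act on $G_i$. Given $(U,Z^{i-1})$, step $i$ thus starts from some state of $K_{i-1}G_i$, applies $T$, and then applies a channel to $K_{i-1}S_{0,i}$. After purification, this is a linked strategy of length one. Each term in the sum is therefore at most $\mathsf R^{\rm link}(T)$.

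If $\|T-T'\|\le\delta$, every strategy of length one gives outputs within trace distance $\delta$. So $\mathsf R^{\rm link}$ changes by at most $f(\delta)$. This proves continuity, and hence the first inequality of the theorem.

Now let $T$ be a measurement action map, and put $c=\pi/4$. Take a linked ensemble of length one with outputs $\rho_B^u$. Part 1 of Proposition 5 gives strategies without a link whose outputs are $\omega_B^u=c\rho_B^u+(1-c)\tau_B^u$, for some states $\tau_B^u$. Let $F$ be a classical flag, independent of $U$, that selects between the two terms. Then

$$\mathsf R_{\rm caus}(T)\ge I(U;B)_\omega\ge I(U;B|F)-H(F)\ge c\,I(U;B)_\rho-h(c).$$

Since $h(c)/c<1$, the remaining inequalities follow. ∎

## X. Summary and Discussion

### A. Summary

Entangled actions make the capacity of a finite-dimensional memoryless channel discontinuous, and they invalidate the strong converse. With non-causal CSI, at degradable maps with injective environment channel, the upper limit of nearby capacities is the linked capacity. The largest jump there is a factor of $2$, or $4/\pi$ for measurement action maps. The factor $4/\pi$ also governs causal CSI, up to one bit, for measurement action maps and entanglement-breaking channels.

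Theorem 2 also identifies points of continuity. In the selective-rewrite memory of [1], $\mathcal S$ is the depolarizing channel with parameter $p$. For $1/4\le p<3/4$, this channel is injective, $T$ is degradable [23], and $I_c(T)=h(p)+p\log3-1>0$. The non-causal capacity is thus continuous there, and a link does not increase it.

### B. Open Problems

We have not bounded the jump at non-degradable action maps, and we do not know whether its ratio can be unbounded. We also do not know whether injectivity is needed in Theorem 2. Without it, our bounds cover the link and the perturbations $T_\eta$, but not arbitrary perturbations. For causal CSI, the largest jump outside the setting of Theorem 3 remains open.

## Appendix A: Continuity Lemmas and Proof of Theorem 1

Call a channel $\Lambda$ on $S$ *$\delta$-gentle* for $\sigma$ if it moves a purification of $\sigma$, and hence every extension of $\sigma$, by at most $\delta$ in trace distance. The first lemma is the telescoping argument of [7].

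**Lemma 6.** Let $\{\omega^u_{S^nA^n}\}$ be an ensemble of channel inputs, and let $\Lambda_{u,i}$ be $\delta$-gentle for $\omega^u_{S_i}$. Applying $\bigotimes_i\Lambda_{u,i}$ changes $I(U;B^n)$ by at most $nf(\delta)$.

*Proof.* Apply the maps one at a time. Step $i$ moves the state of $UB^n$ by at most $\delta$ and leaves the state of $UB_{\ne i}$ unchanged. In the identity

$$I(U;B^n)=I(U;B_{\ne i})+H(B_i|B_{\ne i})-H(B_i|UB_{\ne i}),$$

only the last two terms change, each by at most $f(\delta)/2$. ∎

The next lemma uses a contraction due to Datta and Renner [24].

**Lemma 7.** If $\frac12\|\sigma'-\sigma\|_1\le\epsilon\le\frac12$, then some channel $\Lambda$ with $\Lambda(\sigma')=\sigma$ is $\sqrt{2\epsilon}$-gentle for $\sigma'$.

*Proof.* Let $\Delta=(\sigma'-\sigma)_+$ and $Y=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$, with the inverse taken on the support. Then $Y$ is a contraction, and $\sigma'\le\sigma+\Delta$ gives $Y\sigma'Y^\dagger\le\sigma$. Define

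$$\Lambda(\rho)=Y\rho Y^\dagger+\operatorname{Tr}[(\mathbb 1-Y^\dagger Y)\rho]\,\tau,$$

where $\tau$ is the state proportional to $\sigma-Y\sigma'Y^\dagger$, or any state if that operator vanishes. Then $\Lambda(\sigma')=\sigma$. Since $\mathbb 1-\operatorname{Re}Y\ge0$,

$$1-\operatorname{Re}\operatorname{Tr}[Y\sigma']\le\operatorname{Tr}[(\mathbb 1-\operatorname{Re}Y)(\sigma+\Delta)]=1+\operatorname{Tr}\Delta-\operatorname{Tr}\big[\sigma^{1/2}(\sigma+\Delta)^{1/2}\big]\le\epsilon.$$

A purification of $\sigma'$ thus retains squared fidelity at least $(1-\epsilon)^2$, and it moves by at most $\sqrt{2\epsilon}$. ∎

*Proof of Theorem 1.* Take an ensemble of product-action strategies for $T'$, with actions $\psi_{u,i}$. Lemma 7 gives $\sqrt{2\epsilon}$-gentle channels $\Lambda_{u,i}$ that map $\mathcal S'(\psi_{u,i})$ to $\mathcal S(\psi_{u,i})$.

Under $T$, Alice uses the same actions. Her system $S_{0,i}$ purifies $\mathcal S(\psi_{u,i})$. On arrival, she can therefore convert the state into $(\Lambda_{u,i}\otimes\mathrm{id})(T'\psi_{u,i}T'^\dagger)$. She then runs the original encoder, so causality is preserved. Lemma 6 and (1) give $C^{\rm prod}(T)\ge C^{\rm prod}(T')-f(\sqrt{2\epsilon})$. Exchanging $T$ and $T'$ completes the proof. ∎

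## Appendix B: Derivations for Section VI

### A. Real Measurements

By (3), $\sqrt\kappa=\sqrt k\,\max_\psi\mathbb E_{z\sim p}|\langle z|\psi\rangle|$. First let $z$ be uniform on the real unit sphere. Write $z=g/\|g\|$, where $g$ is now a real standard Gaussian vector.

Up to a global phase, $\psi=a+ib$ with $a$ and $b$ real and orthogonal. With $t=\|a\|^2$,

$$\mathbb E\|g\|\cdot\mathbb E|\langle z|\psi\rangle|=\mathbb E\sqrt{tg_1^2+(1-t)g_2^2}\le\frac{\sqrt\pi}2 .$$

The inequality holds because the middle expression is concave in $t$ and symmetric about $t=1/2$. The uniform measure thus gives $\kappa\le\frac\pi4\,k/(\mathbb E\|g\|)^2$, which tends to $\pi/4$ as $k\to\infty$.

To obtain a finite POVM, round $z$ to a $\theta$-net of the sphere, and then apply a uniformly random signed permutation of the coordinates. This ensures $\mathbb E[zz^{\mathsf T}]=\mathbb 1/k$. The function $z\mapsto|\langle z|\psi\rangle|$ is $1$-Lipschitz, so $\sqrt\kappa$ increases by at most $\theta\sqrt k$. Choose $k$ large and then $\theta$ small.

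For part 2 of Theorem 4, perform instead an informationally complete rank-one POVM with probability $\theta'$, using separate outcome labels. The combined POVM is informationally complete and has rank one. By (3), $\sqrt\kappa$ increases by at most $\theta'$.

### B. The Tetrahedral Measurement

Here $p(s)=1/4$, and the outcome distribution $q$ of every pure state satisfies $\sum_sq_s^2=1/3$. We maximize $\sum_s\sqrt{q_s}$ under this constraint.

A zero entry forces $q=(0,\frac13,\frac13,\frac13)$, up to order. At an interior maximum, the Lagrange condition $1/(2\sqrt{q_s})=\alpha+\beta q_s$ permits at most two distinct values. This leaves $(\frac12,\frac16,\frac16,\frac16)$ and the distribution with two entries equal to each of $\frac14\pm\frac1{\sqrt{48}}$. The former gives the largest value, and it is attained by a vertex of the tetrahedron. Hence $\kappa=(2+\sqrt3)/4$.
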